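# Negating Binary Decision Diagrams with Conjunctive Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much conjunctive decomposition can save when both a Boolean function and its negation have to be represented. Let $\mathcal G$ and $\mathcal H$ be decision diagrams with conjunctive decomposition for $\varphi$ and $\neg\varphi$. We show that: a) if they respect the same variable order, the ordinary ROBDD of $\varphi$ over that order has size at most $|\mathcal G|+|\mathcal H|$; b) if they are arbitrary decision-DNNFs, a free binary decision diagram (FBDD) for $\varphi$ of size at most $|\mathcal G|\cdot|\mathcal H|$ can be built in polytime; and c) the exponent of the product bound is optimal, since there are such pairs of size at most $N$, over two different orders, for which every FBDD has size at least $N^{2-o(1)}$. For a common order, a polynomial bound also holds when any fixed number of functions partition the assignments. Consequently, FBDD is at least as succinct as every subset of decision-DNNF with polytime negation, and negation is equally rapid on all levels of the ROBDD$[\wedge_{\widehat i}]$ hierarchy of Lai, Liu and Yin.

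## Introduction

Knowledge compilation compares target languages by the size of their representations and by the operations they support (Darwiche and Marquis 2002). Ordered and free binary decision diagrams (OBDD and FBDD) support negation at no cost, by exchanging the two leaves. Both become more succinct when they are given vertices for conjunctive decomposition. From OBDD one obtains the language OBDD$[\wedge]$ of Lai, Liu and Yin (2014; 2017). From FBDD one obtains decision-DNNF, the language of the traces of model counters with component analysis (Huang and Darwiche 2007).

Lai, Liu and Yin (2014) identify canonical subsets ROBDD$[\wedge_{\widehat i}]$ of OBDD$[\wedge]$, whose succinctness strictly increases with $i$ over a fixed order. They also introduce a time-efficiency criterion called rapidity, and show that seven of the eight standard transformations become strictly more rapid as $i$ grows. The eighth is negation. For it they show that rapidity does not decrease, and they give an example whose size explodes. This leaves two questions. Can the strict gain in rapidity be extended to negation? And is there a class of functions on which decomposition gives a large saving that survives negation?

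We answer both questions with bounds that hold for every Boolean function. Over a common order, the diagrams of $\varphi$ and $\neg\varphi$ are together at least as large as the ROBDD of $\varphi$ (Proposition 1). So every function on which decomposition saves a superpolynomial factor explodes under negation, and the rapidity hierarchy collapses for this operation (Proposition 8).

Our main result removes the order. If $\varphi$ and $\neg\varphi$ have decision-DNNFs of sizes $N$ and $N'$, then $\varphi$ has an FBDD of size at most $NN'$ (Proposition 3). To our knowledge, the best previous bound was the general simulation of size $N^{O(\log N)}$ by Beame et al. (2013), which cannot be improved when only $\varphi$ is assumed to have a small decision-DNNF (Razgon 2016). Thus a family of functions has polynomial-size FBDDs if and only if the functions and their negations have polynomial-size decision-DNNFs.

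We then construct functions for which both decision-DNNFs have size at most $N$ but every FBDD has size at least $N^{2-o(1)}$ (Proposition 5). Each of the two decision-DNNFs is ordered, so the additive bound already fails when two orders are allowed. Finally, for a common order we extend the polynomial bound from two complementary functions to any fixed number of functions that partition the assignments (Proposition 6).

## Basic Concepts

We work with finitely many variables and identify a formula with its Boolean function. The conditioning of $\varphi$ on a partial assignment $\omega$ is written $\varphi|_\omega$. A function is *trivial* if it is constant. Given a variable order $\prec$, a *subfunction* of $\varphi$ is a function $\varphi|_\omega$ where $\omega$ assigns an initial segment of $\prec$.

**Definition 1 (indecomposable).** A non-trivial function is *decomposable* if it equals $\gamma\wedge\delta$ for non-trivial $\gamma$ and $\delta$ over disjoint sets of variables. Otherwise it is *indecomposable*.

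The following fact belongs to the classical theory of disjoint decomposition (Ashenhurst 1959).

**Observation 1.** *If $\alpha$ and $\beta$ are non-trivial functions over disjoint sets of variables, then $\alpha\vee\beta$ is indecomposable.*

*Proof.* The function $\alpha\vee\beta$ is non-trivial. Suppose it equals $\gamma\wedge\delta$, with $\gamma$ and $\delta$ non-trivial over the two sides of a partition of the variables. Let $\alpha$ depend on $x$ and let $\beta$ depend on $y$. Some assignment to all the other variables turns $\alpha\vee\beta$ into a two-literal clause over $x$ and $y$, which has three models. The conjunction of a function of $x$ and a function of $y$ never has exactly three models. So $x$ and $y$ lie on the same side.

This holds for all such pairs, so all the variables on which $\alpha\vee\beta$ depends lie on one side. But $\gamma\wedge\delta$ depends on variables from both sides. ∎

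## Diagrams with Conjunctive Decomposition

**Definition 2 (BDD$[\wedge]$).** A BDD$[\wedge]$ is a rooted directed acyclic graph with three kinds of vertices.

- A *leaf* $\bot$ or $\top$ represents a constant.
- A *decision vertex* $\langle x,v_0,v_1\rangle$ has label $x$ and represents $(\neg x\wedge v_0)\vee(x\wedge v_1)$.
- A *$\wedge$-vertex* has at least two children and represents their conjunction.

Let $Vars(v)$ be the set of labels of the decision vertices reachable from $v$, including $v$ itself. The children of a $\wedge$-vertex must have pairwise disjoint sets $Vars$. The diagram represents the function of its root.

We use $v$ both for a vertex and for its function. The size $|\mathcal G|$ is the number of edges of $\mathcal G$, and $d(\mathcal G)$ is its number of decision vertices. Thus $2d(\mathcal G)\le|\mathcal G|$, with equality if there are no $\wedge$-vertices.

**Definition 3 (subsets of BDD$[\wedge]$).** A BDD$[\wedge]$ is a *decision-DNNF* if no variable labels two vertices of one path. It is an *OBDD$[\wedge]$* over $\prec$ if the labels strictly increase along every path. FBDD and OBDD are the respective subsets without $\wedge$-vertices. An *OBDD$[\wedge_i]$* is an OBDD$[\wedge]$ in which each $\wedge$-vertex has at most one child with more than $i$ variables.

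For each order and each $0\le i\le\infty$, every function has a canonical OBDD$[\wedge_i]$, called its ROBDD$[\wedge_{\widehat i}]$. It is reduced and always uses the finest permitted decomposition (Lai, Liu and Yin 2014). Level $0$ is the ROBDD. This is the smallest OBDD over the order, and it has exactly one decision vertex for each non-trivial subfunction (Bryant 1986; Wegener 2000).

A diagram is conditioned by bypassing the decision vertices of the assigned variables. This preserves each subset in Definition 3 and adds no vertices. The next two observations relate vertices to conditionings.

**Observation 2.** *Let $\mathcal G$ be an OBDD$[\wedge]$ for $\varphi$. Every satisfiable subfunction of $\varphi$ is a conjunction of decision vertices of $\mathcal G$ with pairwise disjoint sets $Vars$. In particular, every indecomposable subfunction is represented by a decision vertex of $\mathcal G$.*

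*Proof.* Let $\varphi|_\omega$ be the subfunction. Start with the set $S$ that contains only the root. As long as possible, replace a $\wedge$-vertex in $S$ by its children, or replace a decision vertex whose label is assigned by $\omega$ by the selected child. The members of $S$ always have disjoint sets $Vars$, and $\varphi|_\omega\equiv\bigwedge_{v\in S}v|_\omega$.

At the end, $\bot\notin S$ by satisfiability, and we discard $\top$. Every remaining $v$ is a decision vertex with an unassigned label. By orderedness, $\omega$ assigns nothing in $Vars(v)$, so $v|_\omega\equiv v$. If $\varphi|_\omega$ is indecomposable, then exactly one member of $S$ is non-trivial and the others are valid. ∎

**Observation 3.** *Let $\mathcal G$ be a decision-DNNF for $\varphi$ in which all $\wedge$-vertices are satisfiable. For each vertex $u$ there is an assignment $\omega$ to all the variables outside $Vars(u)$ such that $\varphi|_\omega\equiv u$.*

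*Proof.* Fix a path from the root to $u$. At each decision vertex before $u$, set its label so as to follow the path. At each $\wedge$-vertex before $u$, choose models of the children that are off the path. The variables set at one step are disjoint from the set $Vars$ of the next vertex on the path. That set contains $Vars(u)$ and all the variables set later, so the choices are consistent. Set the other variables outside $Vars(u)$ arbitrarily. ∎

## Space-Efficiency Analysis

### A Common Order

**Proposition 1.** *Let $\mathcal G$ and $\mathcal H$ be OBDD$[\wedge]$s over the same order for $\varphi$ and $\neg\varphi$, and let $\mathcal R$ be the ROBDD of $\varphi$ over that order. Then*
$$d(\mathcal R)\le d(\mathcal G)+d(\mathcal H),\qquad\text{and hence}\qquad|\mathcal R|\le|\mathcal G|+|\mathcal H|.$$

*Proof.* Let $\psi$ be a non-trivial subfunction of $\varphi$. If $\psi$ is indecomposable, a decision vertex of $\mathcal G$ represents it, by Observation 2. Otherwise $\neg\psi$ is a disjunction of two non-trivial functions over disjoint variables. By Observation 1 it is an indecomposable subfunction of $\neg\varphi$, so a decision vertex of $\mathcal H$ represents it. Distinct subfunctions receive distinct vertices. ∎

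Since $\mathcal R$ is itself an OBDD$[\wedge]$, the least total size of such a pair lies between $|\mathcal R|$ and $2|\mathcal R|$. The common order is needed, as a variant of a standard example shows.

**Proposition 2.** *For each $p\ge2$ there is a function $\varphi$ of $p^2+1$ variables such that $\varphi$ and $\neg\varphi$ have OBDD$[\wedge_1]$s of size $O(p^2)$ over two different orders, while every OBDD for $\varphi$ has at least $2^{p-1}$ decision vertices.*

*Proof.* For a $p\times p$ matrix of variables $x_{ij}$, let $Row$ say that every row is constant, and let $Col$ say that every column is constant. Put
$$\varphi=(\neg s\wedge Row)\vee(s\wedge\neg Col).$$

Order $s$ first and then the matrix column by column. Over this order $\neg Col$ has an OBDD of size $O(p^2)$. For $Row$, let the vertex $v_i$ test $x_{i1}$. Each of its two branches conjoins $v_{i+1}$ with the literals forced in the rest of row $i$, where $v_{p+1}=\top$. This gives the diagram for $\varphi$. The diagram for $\neg\varphi$ is symmetric and reads the matrix row by row.

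Now fix any order. Take the longest initial segment that is disjoint from some row and from some column. It meets $p-1$ rows or $p-1$ columns. Suppose it meets $p-1$ rows. It contains no complete row, because it misses a column. Choosing a constant for each of these rows gives $2^{p-1}$ distinct non-trivial subfunctions of $Row$. In the other case the same holds for $\neg Col$. Both functions are conditionings of $\varphi$. ∎

### Arbitrary Decision-DNNFs

By Proposition 2, a polynomial bound without a common order cannot have OBDD as its target. It can have FBDD as its target.

**Proposition 3.** *Let $\mathcal G$ and $\mathcal H$ be decision-DNNFs for $\varphi$ and $\neg\varphi$. Then $\varphi$ has an FBDD of size at most $|\mathcal G|\cdot|\mathcal H|$.*

We prove this in two steps. First, we show that a decision-DNNF for a variable-disjoint disjunction yields an FBDD, no larger than itself, for one of the disjuncts. Second, we apply this to a conditioning of $\mathcal H$ at each $\wedge$-vertex of $\mathcal G$.

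**Proposition 4.** *Let $\alpha$ and $\beta$ be non-trivial functions over disjoint sets $X$ and $Y$, and let $\mathcal H$ be a decision-DNNF over $X\cup Y$ for $\alpha\vee\beta$. Then there is an FBDD with at most $d(\mathcal H)$ decision vertices that either represents $\alpha$ using only $X$, or represents $\beta$ using only $Y$.*

*Proof.* Call a vertex $v$ of $\mathcal H$ *mixed* if $v\equiv\alpha_v\vee\beta_v$ for some non-trivial $\alpha_v$ over $X$ and some non-trivial $\beta_v$ over $Y$. These two functions are unique, since $\alpha_v\equiv\forall Y.v$ and $\beta_v\equiv\forall X.v$. The root is mixed.

By Observation 1, a mixed $\wedge$-vertex has exactly one non-trivial child and is equivalent to it.

Let $v=\langle x,v_0,v_1\rangle$ be mixed with $x\in X$. As $x$ does not occur below $v$, we have $v_e\equiv\alpha_v|_{x=e}\vee\beta_v$ for $e\in\{0,1\}$. So either $\alpha_v|_{x=e}$ is trivial, or $v_e$ is mixed with
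$$\alpha_{v_e}\equiv\alpha_v|_{x=e},\qquad\beta_{v_e}\equiv\beta_v.\tag{1}$$
The case $x\in Y$ is symmetric.

We run Algorithm 1 on the root and cache the result for each vertex. By the two preceding paragraphs, it is only ever called on mixed vertices.

> **Algorithm 1:** Extract($v$)
>
> **Input:** a mixed vertex $v$
>
> **Output:** $(X,f)$ with $f\equiv\alpha_v$, or $(Y,f)$ with $f\equiv\beta_v$
>
> 1. If $v$ is a $\wedge$-vertex, return Extract of its non-trivial child.
> 2. Let $v=\langle x,v_0,v_1\rangle$. If $x\in Y$, exchange the roles of $(X,\alpha)$ and $(Y,\beta)$ in steps 3 and 4.
> 3. For $e=0,1$:
>    - (a) if $\alpha_v|_{x=e}$ is trivial, let $f_e$ be the corresponding leaf;
>    - (b) otherwise let $(side,f_e)\leftarrow$ Extract($v_e$), and if $side=Y$, return $(Y,f_e)$.
> 4. Return $(X,\langle x,f_0,f_1\rangle)$.

We claim that an output $(X,f)$ is an FBDD for $\alpha_v$ with $Vars(f)\subseteq Vars(v)\cap X$, and symmetrically for $Y$. The proof is by induction from the leaves. Step 1 is correct because the child is equivalent to $v$. A return in step 3(b) is correct by (1). In step 4 each $f_e$ is an FBDD for $\alpha_v|_{x=e}$ over $Vars(v_e)\cap X$. This set does not contain $x$, so the new vertex is the root of an FBDD for $\alpha_v$.

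Only step 4 creates a decision vertex, and it is executed at most once for each decision vertex of $\mathcal H$. ∎

*Proof of Proposition 3.* If $\varphi$ is trivial, a leaf suffices. Otherwise we first simplify $\mathcal G$. Replace every trivial vertex by a leaf, delete the children $\top$ of $\wedge$-vertices, bypass the $\wedge$-vertices left with one child, and discard unreachable vertices. Then replace each $\wedge$-vertex with $r$ children by $r-1$ binary ones.

Let the result have $D$ decision vertices and $A$ binary $\wedge$-vertices. Then $2D+A\le|\mathcal G|$. Every $\wedge$-vertex is satisfiable and has two non-trivial children.

Consider a $\wedge$-vertex $u$ with children $g$ and $h$. Observation 3 gives an assignment $\omega$ such that $\mathcal H$ conditioned on $\omega$ is a decision-DNNF over $Vars(g)\cup Vars(h)$ for $\neg g\vee\neg h$. Apply Proposition 4 and exchange the leaves. We obtain, for one of the two children, say $g$, an FBDD $\mathcal F_u$ over $Vars(g)$ with at most $d(\mathcal H)$ decision vertices.

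We now define a vertex $T(u)$ for every vertex $u$, from the leaves upwards, in one shared graph.

- If $u$ is a leaf, then $T(u)=u$.
- If $u=\langle x,u_0,u_1\rangle$, then $T(u)=\langle x,T(u_0),T(u_1)\rangle$.
- If $u$ is a $\wedge$-vertex as above, then $T(u)$ is the root of a fresh copy of $\mathcal F_u$ whose edges to $\top$ are redirected to $T(h)$.

By induction, $T(u)$ is the root of an FBDD for $u$ over $Vars(u)$. In the third case no variable is repeated on a path, because $Vars(g)$ and $Vars(h)$ are disjoint. No vertex $T(h)$ is ever copied. So the total number of edges is at most
$$2D+2A\,d(\mathcal H)\le(2D+A)\,|\mathcal H|\le|\mathcal G|\cdot|\mathcal H|.\qquad∎$$

### The Quadratic Cost Is Necessary

**Proposition 5.** *For infinitely many $N$ there is a function $\varphi$ such that $\varphi$ and $\neg\varphi$ have OBDD$[\wedge]$s of size at most $N$, over two different orders, while every FBDD for $\varphi$ has size at least $N^2/2^{O(\sqrt{\log N})}$.*

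The function has two vectors $a$ and $b$, and a mode bit $c$ that is expensive to learn before one of the vectors has been read. Reading $a$ first makes mode $0$ a decomposable conjunction, and reading $b$ first makes mode $1$ the negation of one. So a diagram for $\varphi$ can start with $a$, and a diagram for $\neg\varphi$ can start with $b$. An FBDD pays for either choice.

**The function.** Fix $\ell\ge3$ and put $m=\ell^2$, $q=2\ell$ and $t=30m$. Choose a $2m\times90m$ matrix $M$ over $\mathbb F_2$ in which every non-empty sum of rows has weight at least $36m$. Such a matrix exists: by Hoeffding's inequality, a random one fails with probability at most $2^{2m}\exp(-1.8m)<1$. It has two properties.

- **(M1)** Deleting at most $t$ columns leaves rank $2m$. This holds because $t<36m$.
- **(M2)** Any $t$ columns have rank at least $2m-2$. Otherwise a three-dimensional space of row sums vanishes on them. Its seven non-zero members have total weight at least $252m$. But each of the other $60m$ columns contributes at most $4$ to this total, which is a contradiction.

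Let $h_0,h_1:\mathbb F_2^{90m}\to\mathbb F_2^m$ be the linear maps given by the first and the last $m$ rows of $M$. By (M2), each has rank at least $m-2$ on any $t$ columns.

There are $n=186m$ variables, in five blocks: vectors $a,b\in\mathbb F_2^m$, vectors $y,z\in\mathbb F_2^{90m}$, and a matrix $w$ with $q^2=4m$ entries indexed by $\mathbb Z_q\times\mathbb Z_q$. Write $wt$ for Hamming weight modulo $q$. Let $c$ be the parity of all the entries of $w$, and let $\pi=w_{wt(a),wt(b)}$. Define
$$E_0=\pi\wedge[h_0(y)=a]\wedge[h_0(z)=a],\qquad E_1=\pi\wedge[h_1(y)=b]\wedge[h_1(z)=b],$$
$$\varphi=(\neg c\wedge E_0)\vee(c\wedge\neg E_1).$$

**The two small diagrams.** For $\varphi$ we use the block order $a,w,y,b,z$. Read $a$ and store it. Then read $w$, storing also its parity and its row $r$ with index $wt(a)$. This takes at most $2^{m+q+1}$ vertices per variable.

If $c=0$, go to a $\wedge$-vertex whose three children are OBDDs for $r_{wt(b)}$, $[h_0(y)=a]$ and $[h_0(z)=a]$. The first stores $r$ and a partial weight. The second stores only the sum of $a$ and the contribution to $h_0(y)$ of the bits read so far. Its vertices are therefore shared by all values of $a$, and there are at most $2^m$ of them per variable. The third is built in the same way.

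If $c=1$, forget $a$ and keep $r$. Read $y$ and compute $h_1(y)$. Read $b$, and accept at the first disagreement with $h_1(y)$. If there is none, the stored vector is $b$, and we accept if $r_{wt(b)}=0$. Otherwise read $z$, adding its contributions to the stored vector, and accept if and only if the result is non-zero. This takes at most $2^{m+q}$ vertices per variable.

Since $\neg\varphi=(c\wedge E_1)\vee(\neg c\wedge\neg E_0)$, the symmetric construction represents $\neg\varphi$ over the order $b,w,y,a,z$. It stores a column of $w$ instead of a row. Both diagrams have size at most $N=Cm2^{m+q}$ for an absolute integer constant $C$.

**The lower bound.** Let $\mathcal F$ be an FBDD for $\varphi$. On each edge $(v,v')$, insert dummy tests of the variables of $Vars(v)\setminus Vars(v')$ other than the label of $v$. Above the root, insert dummy tests of any missing variables. The resulting FBDD has $S\le(n+1)(|\mathcal F|+1)$ vertices, and every root-to-leaf path reads each variable exactly once.

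Hence all paths from the root to a vertex $v$ read the same set $R(v)$ of variables before they arrive. A uniformly random input passes through $v$ with probability equal to the fraction of assignments to $R(v)$ that lead to $v$. If $\rho$ and $\rho'$ both lead to $v$, then $\varphi|_\rho\equiv\varphi|_{\rho'}$.

For an assignment $\rho$ to $R(v)$, let $a^\rho,b^\rho,w^\rho,y^\rho,z^\rho$ be the five blocks with their unread bits set to zero. Define two linear functions of $\rho$:
$$\sigma_0(\rho)=\big(h_0(y^\rho)+a^\rho,\ h_0(z^\rho)+a^\rho\big),\qquad\sigma_1(\rho)=\big(h_1(y^\rho)+b^\rho,\ h_1(z^\rho)+b^\rho\big).$$
For $e\in\{0,1\}$, call $\rho$ *$e$-live* if it has an extension with $c=e$ and $\pi=1$.

*Claim 1. Suppose $R(v)$ contains at most $t$ bits of each of $y$ and $z$. Let $\rho$ and $\rho'$ lead to $v$, and let $w^\rho$ and $w^{\rho'}$ have the same parity. If $\rho$ is $e$-live, then $\sigma_e(\rho)=\sigma_e(\rho')$.*

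By liveness and (M1), there is an assignment $\tau$ to the unread variables such that $\rho\cup\tau$ has $c=e$ and satisfies $E_e$. The input $\rho'\cup\tau$ also has $c=e$, and it gives $\varphi$ the same value. So it also satisfies $E_e$. Subtracting the linear equations in $E_e$ for the two inputs proves the claim.

Now follow a uniformly random input from the root. Stop as soon as the number of bits read from some block reaches its limit. The limit is $t$ for each of $y$ and $z$, it is $2m$ for $w$, and it is $m-q$ for each of $a$ and $b$. All the limits are positive, so exactly one of them is reached at the stopping vertex.

*Claim 2. Let $\rho$ lead to a stopping vertex, and let $e\in\{0,1\}$. A random extension of $\rho$ has $c=e$ and $\pi=1$ with probability at least $2^{-2q}$. In particular, $\rho$ is $e$-live.*

Fix an unread entry $w_{ij}$. Fix also $q-1$ unread bits of $a$. Whatever the other bits are, some setting of these gives $wt(a)=i$. The same holds for $b$ and $j$. So $\pi$ is the entry $w_{ij}$ with probability at least $2^{-2(q-1)}$. Independently, $w_{ij}=1$ and $c=e$ with probability $1/4$, because another entry of $w$ is unread too. This proves the claim.

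We bound the probability of each reason for stopping.

*Case 1: the limit of $y$ or $z$ is reached.* Let $v$ be such a stopping vertex. By the two claims, the pair $(\sigma_0,\sigma_1)$ takes at most two values on the assignments leading to $v$, one for each parity. By (M2), this pair is a linear function of rank at least $2m-2$. So $v$ is reached with probability at most $8\cdot2^{-2m}$. The case has probability at most $8S\,2^{-2m}$.

*Case 2: the limit of $w$ is reached.* Let $v$ be such a stopping vertex. Group the assignments leading to $v$ by $wt(a^\rho)$, by $wt(b^\rho)$ and by the parity of $w^\rho$. There are at most $2q^2$ groups.

Suppose $\rho$ and $\rho'$ are in the same group, and a read entry $w_{ij}$ is $1$ under $\rho$ and $0$ under $\rho'$. Choose $\tau$ so that $\rho\cup\tau$ has $wt(a)=i$, $wt(b)=j$ and $c=0$, and, using (M1), $h_0(y)=h_0(z)=a$. Then $\rho\cup\tau$ satisfies $\varphi$. But $\rho'\cup\tau$ has $c=0$ and $\pi=0$, so it falsifies $\varphi$. This is a contradiction.

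Thus the $2m$ read entries of $w$ are constant within each group. The case has probability at most $2q^2S\,2^{-2m}$.

*Case 3: the limit of $a$ is reached.* Let $P$ be the probability of this case. By Claim 2, with probability at least $2^{-2q}P$ the input falls in this case and also has $c=0$ and $\pi=1$. Follow such an input further, to the first vertex $v'$ at which $t$ bits of $y$ or $t$ bits of $z$ have been read. The restriction of the input to $R(v')$ is $0$-live, and $R(v')$ contains at least $m-q$ bits of $a$.

Say that $t$ bits of $y$ have been read; the other possibility is symmetric. Consider $\sigma_0$ on all assignments to $R(v')$. The read bits of $y$ alone generate a space of dimension at least $m-2$ on which the second component is zero. The projection of the image to the second component has dimension at least $m-q$, because of the read bits of $a$. So $\sigma_0$ has rank at least $2m-q-2$.

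By Claim 1, $\sigma_0$ takes at most two values on the $0$-live assignments leading to $v'$. So $v'$ is reached by a $0$-live assignment with probability at most $2^{q+3-2m}$. Summing over all such $v'$ gives $P\le S\,2^{3q+3-2m}$.

*Case 4: the limit of $b$ is reached.* The argument of Case 3, with $c=1$ and $\sigma_1$, gives the same bound.

The four cases are exhaustive, so
$$1\le S\,2^{-2m}\big(8+2q^2+2^{3q+4}\big)\le S\,2^{3q+5-2m}.$$
It follows that $|\mathcal F|\ge2^{2m-O(\sqrt m)}$. Since $N=2^{m+O(\sqrt m)}$, this proves Proposition 5. ∎

### Partitions into More Than Two Functions

One might try to avoid Proposition 1 by representing $\neg\varphi$ as a disjoint union of several diagrams. Over a common order, a fixed number of pieces gives only a polynomial saving.

**Proposition 6.** *Let $\varphi_1,\dots,\varphi_k$, with $k\ge2$, be functions of $n$ variables such that every assignment satisfies exactly one of them. Suppose they have OBDD$[\wedge]$s over one order, each with at most $D$ decision vertices. Then the ROBDD of each $\varphi_j$ over that order has at most*
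$$2^k(n+1)^{k-1}(D+1)^{k(k-1)}$$
*decision vertices. For every $k$ and infinitely many $D$, there is an example in which one of these ROBDDs has at least $(D/(3k))^{k-1}$ decision vertices.*

*Proof.* We bound the number of tuples $(\varphi_1|_\omega,\dots,\varphi_k|_\omega)$, where $\omega$ assigns an initial segment. Identify each function with its multilinear polynomial over $\mathbb Q$, and let $K$ be the field of rational functions in the $n$ variables. Fix $\omega$. Put $g_j=\varphi_j|_\omega$, $J=\{j:g_j\ne0\}$ and $g=(g_j)_{j\in J}$. Then $\sum_{j\in J}g_j=1$.

First, we find a few variables whose derivatives span $K^J$. For a set $U$ of variables, let $\partial_U$ differentiate once in each member of $U$. For a set $Z$ of variables, let $V_Z$ be the $K$-span of the vectors $\partial_Ug$ with $U\subseteq Z$.

Suppose that $V_{Z\cup\{x\}}=V_Z$ for every variable $x$. By multilinearity and the product rule, $V_Z$ is then closed under all partial derivatives. By Taylor's formula it contains the value of $g$ at every Boolean point. These values include all the unit vectors, so $V_Z=K^J$. Hence, as long as $V_Z\neq K^J$, adding some variable to $Z$ raises the dimension. Since $\dim V_\emptyset=1$, we obtain a set $Z$ with $|Z|\le k-1$ and $V_Z=K^J$.

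Second, we encode the tuple. By Observation 2, each $g_j$ with $j\in J$ is a product of variable-disjoint decision vertices of the $j$th diagram. Write $g_j=p_jr_j$, where $p_j$ is the product of the vertices whose set $Vars$ meets $Z$. There are at most $k-1$ of these, and $r_j$ contains no variable of $Z$.

We claim that the data $(J,Z,(p_j)_{j\in J})$ determine the tuple. Suppose another tuple has the same data, with cofactors $r'_j$. Both tuples sum to $1$, so
$$\sum_{j\in J}\lambda_jg_j=0,\qquad\text{where }\lambda_j=1-r'_j/r_j.$$
The $\lambda_j$ contain no variable of $Z$, so $\sum_j\lambda_j\,\partial_Ug_j=0$ for all $U\subseteq Z$. Since $V_Z=K^J$, every $\lambda_j$ is zero, and the two tuples are equal.

There are at most $2^k$ choices of $J$, at most $(n+1)^{k-1}$ of $Z$, and at most $(D+1)^{k-1}$ of each $p_j$. This proves the upper bound.

For the example, let $\theta_j=[a_j=b_j]$ for $j<k$, over disjoint $m$-bit vectors, with all the $a_j$ ordered before all the $b_j$. Put $\varphi_j=\theta_1\wedge\dots\wedge\theta_{j-1}\wedge\neg\theta_j$ for $j<k$, and $\varphi_k=\theta_1\wedge\dots\wedge\theta_{k-1}$. Each $\theta_j$ has an OBDD with fewer than $3\cdot2^m$ decision vertices, so $D=3k2^m$ suffices. Assigning all the $a_j$ gives $2^{m(k-1)}$ distinct non-trivial subfunctions of $\varphi_k$. ∎

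## Time-Efficiency Analysis

### Tractability of Negation

A language satisfies **¬C** if a polytime algorithm maps each of its members to a member that represents the negation. FBDD and ROBDD both satisfy **¬C**. The next proposition says that, within the respective languages with decomposition, no subset with this property improves on them.

**Proposition 7.**

1. *The FBDD of Proposition 3 can be built from $\mathcal G$ and $\mathcal H$ in polytime.*
2. *Every subset of decision-DNNF that satisfies ¬C can be transformed into FBDD in polytime.*
3. *Over a fixed order, ROBDD is at least as succinct as every subset of OBDD$[\wedge]$ that satisfies ¬C.*

*Proof.* Decision-DNNF supports conditioning, and as a subset of d-DNNF it supports model counting in polytime (Darwiche and Marquis 2002). So in polytime we can test whether a vertex is trivial, and find a model or a countermodel when there is one. This suffices for the simplification of $\mathcal G$, for Observation 3, and for step 1 of Extract.

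For step 3(a), take a countermodel of $v$. Its restriction to $Y$ falsifies $\beta_v$. Conditioning $v_e$ on this restriction gives a decision-DNNF for $\alpha_v|_{x=e}$, which we test for triviality. This proves item 1. Item 2 follows by first computing the negation. Item 3 follows in the same way from Proposition 1. ∎

Proposition 3 also turns every superpolynomial separation of decision-DNNF from FBDD into a lower bound for negation. Razgon (2016) gives an infinite family of CNFs in $n$ variables with decision-DNNF size $n^{O(1)}$ and FBDD size $n^{\Omega(\log n)}$. Their negations therefore need decision-DNNF size $n^{\Omega(\log n)}$. Up to the constant in the exponent this is the worst case, since a decision-DNNF of size $N$ has an equivalent FBDD of size $N^{O(\log N)}$ (Beame et al. 2013).

### Rapidity of Negation

We recall the criterion of Lai, Liu and Yin (2014), specialized to negation.

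**Definition 4 (rapidity).** For canonical languages $\mathrm L$ and $\mathrm L'$, write $\mathrm L'\le_r^{\neg C}\mathrm L$ if the following holds. For every negation algorithm on $\mathrm L'$, there are a polynomial $p$ and a negation algorithm on $\mathrm L$ that runs on each input in time at most $p(t+|\mathcal G|)$. Here $\mathcal G$ is the equivalent member of $\mathrm L'$, and $t$ is the running time of the first algorithm on $\mathcal G$.

**Proposition 8.** *Over any fixed order, ROBDD$[\wedge_{\widehat i}]\le_r^{\neg C}$ ROBDD$[\wedge_{\widehat j}]$ for all $0\le i,j\le\infty$.*

*Proof.* We use two results of Lai, Liu and Yin (2014). Their algorithm Decompose transforms an ROBDD $\mathcal R$ into the equivalent ROBDD$[\wedge_{\widehat j}]$, and their algorithm ConvertDown performs the reverse transformation. Both run in time polynomial in $|\mathcal R|$. So on level $j$ we can negate $\varphi$ in time polynomial in the size of its ROBDD $\mathcal R$: convert down, exchange the leaves, and decompose.

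Now let any algorithm negate the level-$i$ diagram $\mathcal G$ of $\varphi$ in time $t$. Even if it reuses vertices of its input, its output $\mathcal H$ has size $O(t+|\mathcal G|)$. By Proposition 1, $|\mathcal R|=O(t+|\mathcal G|)$. ∎

The case $i\le j$ was known. The case $i>j$ shows that the list of seven strictly more rapid transformations cannot be extended to the eighth.

## Related Work

Three lines of research are closest to these results.

First, negation lower bounds for ordered diagrams with decomposition were obtained from particular examples, by Lai, Liu and Wang (2013) for implied literals and by Lai, Liu and Yin (2014) for the whole hierarchy. These examples already use the fact that a disjunction obstructs conjunctive decomposition, and Proposition 1 applies that fact to every subfunction. Calì, Capelli and Razgon (2017) use long clauses for a similar purpose, to prove lower bounds for structured and ordered fragments of decision-DNNF. Calì and Razgon (2025) separate OBDD$[\wedge]$ exponentially from OBDD, and Observations 2 and 3 are close to tools used in that line of work. The row and column functions of Proposition 2 are standard; Kahdian et al. (2026) trace them to Bollig and to Hromkovič and Sauerhoff.

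Second, Beame et al. (2013) remove a $\wedge$-vertex by redirecting the accepting edges of one child to the other child, and we use the same operation. In their construction the redirected child is itself translated recursively, which causes the quasi-polynomial cost. Proposition 4 obtains that child directly from the diagram of the negation. The derivative argument in Proposition 6 is a version of the generalized Wronskian criterion (Bostan and Dumas 2010). Saraf and Volkovich (2011) prove a bound of similar form for the sparsity of the terms in multilinear depth-four identities.

Last, stronger languages behave differently. Jukna et al. (1999) give a function that has small nondeterministic read-once branching programs, as does its negation, but needs exponential FBDD size. Sentential decision diagrams (SDDs) form a subset of d-DNNF that is closed under negation, and they can be exponentially smaller than FBDDs (Bollig and Buttkus 2019). So Proposition 3 does not extend from decision-DNNF to d-DNNF. Bollig and Farenholtz (2021) study the corresponding question for structured d-DNNF and SDD. Arenas et al. (2026) construct functions with linear-size d-DNNFs whose negations need exponential-size DNNFs. Their result exhibits hard instances for a larger language, whereas Proposition 3 characterizes the easy instances for decision-DNNF.

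## Conclusions

For a function together with its negation, conjunctive decomposition saves at most a factor of two over OBDD when the order is shared. Without an order it gives at most a quadratic saving over FBDD, and that exponent is attained with just two orders. Hence a subset of decision-DNNF that is superpolynomially more succinct than FBDD must give up polytime negation.

Two questions about partitions into $k$ functions remain open. Over a common order, our bounds on the exponent of $D$ are $k-1$ and $k(k-1)$, and we have not closed this gap. Without an order, we do not know whether three functions that partition the assignments and have polynomial-size decision-DNNFs must have polynomial-size FBDDs.

## References

Arenas, M.; Broadrick, O.; Liew, V.; and Van den Broeck, G. 2026. d-DNNF is not polynomially closed under negation. arXiv:2612.32138.

Ashenhurst, R. L. 1959. The decomposition of switching functions. In *Proceedings of an International Symposium on the Theory of Switching*.

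Beame, P.; Li, J.; Roy, S.; and Suciu, D. 2013. Lower bounds for exact model counting and applications in probabilistic databases. In *UAI*. arXiv:1309.6815.

Bollig, B., and Buttkus, M. 2019. On the relative succinctness of sentential decision diagrams. *Theory of Computing Systems* 63. arXiv:1802.04544.

Bollig, B., and Farenholtz, M. 2021. On the relation between structured d-DNNFs and SDDs. *Theory of Computing Systems* 65. arXiv:1912.01430.

Bostan, A., and Dumas, P. 2010. Wronskians and linear independence. *American Mathematical Monthly* 117(8).

Bryant, R. E. 1986. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* 35(8).

Calì, A.; Capelli, F.; and Razgon, I. 2017. Non-FPT lower bounds for structural restrictions of decision DNNF. arXiv:1708.07767.

Calì, A., and Razgon, I. 2025. On complexity of restricted fragments of Decision DNNF. arXiv:2501.03710.

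Darwiche, A., and Marquis, P. 2002. A knowledge compilation map. *Journal of Artificial Intelligence Research* 17.

Huang, J., and Darwiche, A. 2007. The language of search. *Journal of Artificial Intelligence Research* 29.

Jukna, S.; Razborov, A.; Savický, P.; and Wegener, I. 1999. On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Computational Complexity* 8.

Kahdian, D.; Broadrick, O.; Van den Broeck, G.; and Geh, R. 2026. A tractable circuit zoo. arXiv:2612.41599.

Lai, Y.; Liu, D.; and Wang, S. 2013. Reduced ordered binary decision diagram with implied literals: A new knowledge compilation approach. *Knowledge and Information Systems* 35. arXiv:1103.3123.

Lai, Y.; Liu, D.; and Yin, M. 2014. Augmenting ordered binary decision diagrams with conjunctive decomposition. arXiv:1410.6671.

Lai, Y.; Liu, D.; and Yin, M. 2017. New canonical representations by augmenting OBDDs with conjunctive decomposition. *Journal of Artificial Intelligence Research* 58:453–521.

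Razgon, I. 2016. On the read-once property of branching programs and CNFs of bounded treewidth. *Algorithmica* 75(2).

Saraf, S., and Volkovich, I. 2011. Black-box identity testing of depth-4 multilinear circuits. In *STOC*.

Wegener, I. 2000. *Branching Programs and Binary Decision Diagrams*. SIAM.
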